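\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hV}{\widehat{\mathrm{Var}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Multi-agent Policy Reciprocity with \\ Exact Limits and Minimax Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy reciprocity (PR) lets cooperating $Q$-learners borrow values from one another and from adjacent states. Wang et al.\ stated that tabular PR converges almost surely to the optimal value function $Q^*$. We show that this fails whenever the adjacent states in use differ in optimal value, and we identify the true limit as the solution of an aggregated Bellman equation. We then construct adaptive PR, which converges to $Q^*$ for every adjacency structure and has a finite-time guarantee. With $H=1/(1-\gamma)$, its error at every agent is of order $\max_x\min_\ell\{H\Delta_\ell(x)+\sqrt{H^3/n_\ell(x)}\}$, up to logarithms and a lower-order network term. Here $n_\ell(x)$ counts the samples in the level-$\ell$ adjacency space of the state-action pair $x$, and $\Delta_\ell(x)$ is the unknown variation of $Q^*$ on that space. The bound holds under arbitrary exploration and finite reward variance, and needs no similarity of rewards or transitions. A matching lower bound holds for every allocation of samples, even for a centralized learner that knows the smoothness of $Q^*$.
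\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (RL), each agent often sees only its own reward, while the team wants to maximize the average return \cite{kar13,zhang18}. $QD$-learning \cite{kar13} solves the tabular version of this problem by adding a consensus step to $Q$-learning. However, it learns each state-action pair from the visits to that pair alone, so the most rarely visited pair determines its sample complexity.

Policy reciprocity (PR) was introduced by Wang et al.\ \cite{wang23} to relieve this difficulty. An agent running PR also moves its estimate towards the values held at adjacent states. The main theorem of that work \cite[Theorem~3]{wang23} states that all agents still converge almost surely to the optimal value function $Q^*$. It gives no rate, so the benefit of adjacency was supported only by experiments. It also assumes no relation between adjacency and value, although the pull towards adjacent states eventually dominates the learning rate.

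In this paper, we determine what PR learns and how much adjacency can help. We find that the stated theorem is false in general, because PR equalizes values along every chain of adjacent states, and we replace it by an exact limit theorem. We then let an agent borrow a value only as far as its more local data permit. The resulting method converges to $Q^*$ and selects the adjacency level separately for each pair. Its error is minimax optimal up to logarithmic factors and a lower-order network term.

\subsection{Main Contributions}
First, we characterize the original recursion (Theorem~\ref{thm_limit}). Under persistent exploration, it converges to $Q^*$ if and only if $Q^*$ is constant on each adjacency component. In general it solves an aggregated Bellman equation with explicit weights. The proof needs only finite reward variance, and it widens the step-size range from $\tau_2<\tau_1-1/(2+\varepsilon_1)$ in \cite{wang23} to $\tau_2<\tau_1$.

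Second, we propose adaptive PR and prove almost sure convergence together with a finite-time oracle inequality (Theorem~\ref{thm_oracle}). Let $H=1/(1-\gamma)$. On a Markov trajectory, the leading term of the sample complexity is $\tilde O(H^3/(d_\epsilon\epsilon^2))$. Here $d_\epsilon$ is the stationary mass of a whole adjacency space. It is at least the smallest mass $d_{\min}$ of a single pair, and can be larger by a factor exponential in the state dimension. A model-free streaming form costs one more factor of $H$.

Third, we prove a matching lower bound (Theorem~\ref{thm_lower}). It holds for every allocation of samples and every admissible smoothness profile, as soon as the state space contains two states that are adjacent at no level. Thus not knowing which states are truly similar costs at most logarithmic factors.

\section{Related Works}
Two lines of research are closest to our results.

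\subsection{Cooperative Multi-agent $Q$-learning}
Kar, Moura and Poor \cite{kar13} prove almost sure convergence of $QD$-learning. This is PR with the adjacency term removed, and our negative results do not affect it. For private rewards on a common trajectory, Lim and Lee \cite{lim25} obtain a sample complexity with leading term $\tilde O(t_{\rm mix}H^6/(d_{\min}^4\epsilon^2))$. Maity et al.\ \cite{maity26} study agents that share a reward function and draw independent synchronous samples, and obtain error $\tilde O(H^{5/2}/\sqrt{NT})$ from $T$ samples per pair and agent. Their speedup in $N$ comes from independent transitions, which our model does not provide. For one agent, the minimax cost is of order $H^3/\epsilon^2$ samples per pair \cite{azar13}, while ordinary $Q$-learning needs $H^4/\epsilon^2$ \cite{li24}; see \cite{zurek26} for recent work on the tabular problem. The bounds quoted here do not exploit similarity between states.

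\subsection{Transfer Between Similar States}
Learning with a prescribed state aggregation converges to the solution of an aggregated Bellman equation \cite{singh95,tvr96}. Spreading updates over similar states preserves convergence to $Q^*$ if the spreading dies out quickly enough \cite{ribeiro96}. Theorem~\ref{thm_limit} and Corollary~\ref{cor_vanish} are the counterparts of these facts for PR, where the aggregation is produced by the dynamics.

Nearest-neighbor $Q$-learning has finite-sample guarantees for Lipschitz rewards and transitions, with a prescribed neighborhood size \cite{shah18,zhao23}. Chen and Jiang \cite{chen19} treat a given abstraction that preserves $Q^*$ exactly. Guarantees for choosing a representation from data have been expressed through reward and transition discrepancies \cite{jiang15} or Bellman completeness \cite{lee22}. Xie and Jiang \cite{xie21} need only realizability, under a strong coverage condition and with sample size of order $\epsilon^{-4}$. We know of no earlier bound that adapts to the unknown local variation of $Q^*$ alone and is optimal in both sample size and horizon.

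Our selection rule is a form of Lepski's method \cite{lepski90,gn97}, which has been used for off-policy evaluation \cite{su20}. Limiting transfer to guard against dissimilar tasks is also known in multi-task learning \cite{duan23}. Our step is to place the selection inside a monotone Bellman operator, so that it has to be justified only at $Q^*$.

\section{Multi-agent Policy Reciprocity}
\subsection{Background}
Consider $N$ agents in a finite Markov decision process (MDP) with pairs $x=(s,a)\in\X=\mathcal S\times\mathcal A$, transition kernel $P$ and discount $\gamma\in(0,1)$. As in the analyses of \cite{kar13,wang23}, the agents observe a common stream of transitions. At time $t=0,1,\dots$, the pair $x_t=(s_t,a_t)$ is $\F_t$-measurable. Given $\F_t$, the successor $s_t'$ has law $P(\cdot|x_t)$, and the private reward $r_i^t$ of agent $i$ has mean $r_i(x_t)$. The agents communicate through an $N\times N$ matrix $W_t$. The variables $s_t'$, $r_i^t$ and $W_t$ are $\F_{t+1}$-measurable. On a single trajectory $s_{t+1}=s_t'$, but restarts are also allowed.

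We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $V_Q(s)=\max_aQ(s,a)$. With $\bar r=\frac1N\sum_ir_i$, define
\[
\T_iQ=r_i+\gamma PV_Q,\qquad \T Q=\bar r+\gamma PV_Q .
\]
The target $Q^*$ is the fixed point of $\T$, and $V^*=V_{Q^*}$.

Let $\rho$ be a metric on $\mathcal S$ that may take the value $\infty$. In \cite{wang23}, it is the $\ell_0$ distance between zero-padded observations.\footnote{If distinct states are at distance zero, add $\{x\}$ as the finest level in Definition~\ref{def_space}. Only Theorem~\ref{thm_lower} uses the triangle inequality.}

\begin{definition}[Adjacency Spaces]\label{def_space}
Let $0=\rho_0<\dots<\rho_L$ be the finite values of $\rho$. For $x=(s,a)$ and $0\le\ell\le L$, put
\[
B_\ell(x)=\{(s^\sharp,a):\rho(s,s^\sharp)\le\rho_\ell\},\qquad
\Delta_\ell(x)=\max_{y\in B_\ell(x)}|Q^*(y)-Q^*(x)|.
\]
Let $n_\ell^t(x)$ be the number of times $u<t$ with $x_u\in B_\ell(x)$, and let $n^t(x)=n_0^t(x)$.
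\end{definition}

\subsection{Policy Reciprocity with Tabular $Q$-values}
PR fixes a radius $\rho_\sharp<\infty$ and smooths a table by
\[
(KQ)(s,a)=\frac1{Z(s,a)}\sum_{s^\sharp:\,\rho(s,s^\sharp)\le\rho_\sharp}e^{-\rho(s,s^\sharp)}Q(s^\sharp,a),
\]
where $Z(s,a)$ is the sum of the weights. Let $K_\kappa=\kappa I+(1-\kappa)K$. At time $t$ only the entry $x=x_t$ changes. With $k=n^t(x)$, the update is
\begin{equation}\label{eq_pr}
Q_i^{t+1}(x)=Q_i^t(x)+\alpha_k\big[r_i^t+\gamma V_{Q_i^t}(s_t')-Q_i^t(x)\big]
+\beta_k\Big[\sum_jW_t(i,j)(K_\kappa Q_j^t)(x)-Q_i^t(x)\Big].
\end{equation}
The initial tables are arbitrary, and
\begin{equation}\label{eq_weight}
\alpha_k=\frac{\alpha_0}{(k+1)^{\tau_1}},\qquad\beta_k=\frac{\beta_0}{(k+1)^{\tau_2}},\qquad
\alpha_0,\beta_0>0,\quad\tfrac12<\tau_1\le1,\quad0<\tau_2<\tau_1 .
\end{equation}
The recursion analyzed in \cite{wang23} is the case $W_t=U:=\frac1N\one\one^T$.

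\begin{definition}[Components and Aggregated Values]\label{def_agg}
The component $\mathcal C(s,a)$ consists of the pairs $(s^\sharp,a)$ for which $s^\sharp$ can be reached from $s$ by steps of length at most $\rho_\sharp$. A table is \emph{flat} if it is constant on every component. For a positive function $d$ on $\X$, let
\[
(\Pi_dQ)(x)=\frac{\sum_{y\in\mathcal C(x)}Z(y)\,d(y)^{\tau_2-\tau_1}\,Q(y)}{\sum_{y\in\mathcal C(x)}Z(y)\,d(y)^{\tau_2-\tau_1}} .
\]
The aggregated value $Q^{[d]}$ is the fixed point of the $\gamma$-contraction $\Pi_d\T$.
\end{definition}

By considering a maximizer in each component, one sees that $Q$ is flat if and only if $KQ=Q$. The operator $\Pi_d$ does not change when $d$ is multiplied by a constant.

\subsection{Theoretical Analysis}
We use the following conditions. Each result specifies which of them it needs.

\begin{assumption}[Reward moments]\label{as_reward}
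$\E[\max_i(r_i^t)^2\mid\F_t]\le1$ for all $t$.
\end{assumption}
\begin{assumption}[Connectivity]\label{as_net}
Every $W_t$ is symmetric, stochastic and positive semidefinite, and $\E[W_t|\F_t]=\bar W$ is a fixed matrix. For some $\lambda\in(0,1]$, we have $v^T\bar Wv\le(1-\lambda)\|v\|_2^2$ whenever $\one^Tv=0$.
\end{assumption}
\begin{assumption}[Infinite visits]\label{as_visit}
Almost surely, every pair is visited infinitely often.
\end{assumption}
\begin{assumption}[Persistent exploration]\label{as_persist}
There are $m_0\ge1$ and $p>0$ such that, for all $t$, $\Prob(\{x_t,\dots,x_{t+m_0-1}\}=\X\mid\F_t)\ge p$.
\end{assumption}

\begin{remark}
{\rm [Condition (A1)]:} After rescaling the rewards, this is weaker than the $(2+\varepsilon_1)$-moment condition of \cite{kar13,wang23}. It gives $|r_i(x)|\le1$ and $\|Q^*\|\le H$.
{\rm [Condition (A2)]:} This holds for $W_t=U$ with $\lambda=1$. It also holds for $W_t=I-\mathcal L_t/N$, where the graph Laplacians $\mathcal L_t$ are identically distributed, independent of $\F_t$ and connected on average.
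{\rm [Condition (A3)]:} This is the exploration condition of \cite{wang23}.
{\rm [Condition (A4)]:} This stronger condition holds for $\epsilon$-greedy exploration with fixed $\epsilon>0$ in a communicating MDP. Adaptive PR will not need it.
\end{remark}

\begin{theorem}\label{thm_limit}
Consider \eqref{eq_pr}--\eqref{eq_weight} with $0\le\kappa<1$, under Assumptions~\ref{as_reward}--\ref{as_visit}.
\begin{enumerate}
\item[(a)] If $Q^*$ is not flat, then $\Prob(Q_i^t\to Q^*\text{ for all }i)=0$.
\end{enumerate}
If Assumption~\ref{as_persist} also holds, then the following are true almost surely for every agent $i$.
\begin{enumerate}
\item[(b)] If $Q^*$ is flat, then $Q_i^t\to Q^*$.
\item[(c)] If $n^t/t\to d$ almost surely for a deterministic $d$, then $Q_i^t\to Q^{[d]}$.
\item[(d)] If $\tau_1<1$, then $\|Q_i^t-Q^{[n^t+1]}\|\to0$, whether or not the visit frequencies converge.
\end{enumerate}
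\end{theorem}

Each of (b)--(d) includes boundedness and consensus. For given visit frequencies, the limit does not depend on $\kappa$, so a small fixed adjacency weight causes the same final bias as a large one. If $D$ is the largest oscillation of $Q^*$ on a component, then
\begin{equation}\label{eq_bias}
D/2\le\|Q^{[d]}-Q^*\|\le HD .
\end{equation}
The left inequality holds because $Q^{[d]}$ is flat. The right one follows from contraction and $\|\Pi_d\T Q^*-Q^*\|\le D$. When the adjacency graph on $\mathcal S$ is connected, the limit does not depend on the state at all.

\begin{remark}
Part (a) contradicts \cite[Theorem~3]{wang23}. The last lemma in that proof asserts that $z_{t+1}\le(1-\alpha_t)z_t+(\alpha_t+\beta_t)\varepsilon_t$, with $\beta_t\to0$ and $\limsup\varepsilon_t\le R$, implies $\limsup z_t\le R$. This fails for $\alpha_t=\beta_t=1/(t+1)$, $\varepsilon_t=R=1$ and $z_t=2$.
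\end{remark}

The simplest repair is to let the adjacency weight vanish.

\begin{corollary}\label{cor_vanish}
Let Assumptions~\ref{as_reward}, \ref{as_net} and \ref{as_persist} hold. Replace $\kappa$ in \eqref{eq_pr} by $\kappa_k\in[0,1]$ with $(1-\kappa_k)\beta_k/\alpha_k\to0$. Then $Q_i^t\to Q^*$ almost surely for every $i$.
\end{corollary}

This restores convergence by phasing adjacency out, and it gives no saving in samples that we can prove. The next section obtains both convergence and a saving.

\section{Multi-agent Adaptive Policy Reciprocity}
\subsection{Algorithm}
A large adjacency space supplies many samples but may be biased. We therefore form an interval for $Q^*(x)$ at every level, and let a finer level overrule a coarser one when they disagree.

Write $\clip(u,I)$ for the point of the interval $I$ nearest to $u$. Fix $\delta\in(0,1)$, and for $n\ge1$ define
\begin{equation}\label{eq_param}
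\iota_n=\log\frac{16N|\X|(L+1)n^2}{\delta},\qquad b_n=\sqrt{\frac n{\iota_n}},\qquad
\theta_n=\sqrt{\frac{\iota_n}{Hn}},\qquad w_n=17H\theta_n+\frac{8\iota_n}{\lambda n}.
\end{equation}
Since $\iota_n>2$, the ratio $\iota_n/n$ is decreasing.

For each $(x,\ell)$, agent $i$ keeps a register $R_i(x,\ell)$ that starts at zero. At the $k$-th time $t$ with $x_t\in B_\ell(x)$, it performs
\begin{equation}\label{eq_register}
R_i(x,\ell)\leftarrow\sum_jW_t(i,j)\Big(R_j(x,\ell)+\clip\big(r_j^t,[-b_k,b_k]\big)\Big).
\end{equation}
This is running consensus \cite{braca08} applied to truncated rewards \cite{bubeck13}.

Suppose $B_\ell(x)$ has been visited $n\ge1$ times. Let $\hat r_i=\clip(R_i(x,\ell)/n,[-1,1])$. Let $\hE$ and $\hV$ denote the mean and variance under the empirical distribution of the $n$ observed successors. We call $(x,\ell)$ \emph{active} if $n\ge144H\iota_n$, that is, if $\theta_n\le1/(12H)$. In that case, for $V:\mathcal S\to\mathbb R$, set
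\begin{equation}\label{eq_interval}
f_\ell^\pm(x;V)=\hat r_i+\hE[\gamma V]\pm\big(3\theta_n\hV[\gamma V]+2w_n\big),\qquad
I_\ell(x;V)=[f_\ell^-(x;V),f_\ell^+(x;V)].
\end{equation}
In all other cases, including $n=0$, set $I_\ell(x;V)=\mathbb R$.

\begin{definition}[Adaptive Policy Reciprocity]\label{def_apr}
For $Q\in[-H,H]^\X$ and $x\in\X$, agent $i$ computes
\[
u_{L+1}=0,\qquad u_\ell=\clip\big(u_{\ell+1},I_\ell(x;V_Q)\big)\quad(\ell=L,\dots,0),\qquad
(\hT_iQ)(x)=\clip(u_0,[-H,H]).
\]
\end{definition}

The variance term in \eqref{eq_interval} is small enough to preserve monotonicity, an idea we take from \cite{zhang21}. The span of $V$ is $\max V-\min V$.

\begin{lemma}[Monotonicity and Contraction]\label{lem_contract}
If $(x,\ell)$ is active and $V,V'$ have span at most $2H$, then
\[
f_\ell^\pm(x;V)-f_\ell^\pm(x;V')\le\gamma\max_s\big(V(s)-V'(s)\big).
\]
Consequently, $\hT_i$ is a $\gamma$-contraction of $[-H,H]^\X$.
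\end{lemma}

The estimate $Q_i^t$ is the fixed point of the operator $\hT_i$ built from the first $t$ transitions. Value iteration computes it to accuracy $2H\gamma^k$ in $k$ sweeps. Algorithm~\ref{alg_apr} lists the steps. It stores transition counts, and each message carries one number for every adjacency space containing $x_t$.

\begin{algorithm}[t]\small\caption{Multi-agent Adaptive PR}\label{alg_apr}
\begin{algorithmic}[1]
\REQUIRE Metric $\rho$; discount $\gamma$; connectivity bound $\lambda$; confidence $\delta$; rewards scaled as in Assumption~\ref{as_reward}
\STATE Set all registers and transition counts to zero
\FOR[\emph{all agents in parallel}]{$t=0,1,\dots$}
\STATE Choose $x_t$ by any rule, observe $s_t'$ and $r_i^t$, and record $(x_t,s_t')$
\STATE Apply \eqref{eq_register} to every $(x,\ell)$ with $x_t\in B_\ell(x)$
\STATE When an estimate is needed, solve $Q_i^{t+1}=\hT_iQ_i^{t+1}$
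\ENDFOR
\ENSURE Tables $Q_i^t$, $i=1,\dots,N$
\end{algorithmic}
\end{algorithm}

There is also a model-free \emph{streaming form}, in the manner of phased $Q$-learning \cite{kearns99}. Split time into $J$ equal phases, replace $\delta$ by $\delta/J$, and reset all counts and registers at the start of each phase. Begin with $Q_i=0$ and apply $\hT_i$ once at the end of each phase. Since $V_{Q_i}$ is frozen during a phase, \eqref{eq_interval} needs only running sums, and an agent stores $O((L+1)|\X|)$ numbers.

\subsection{Theoretical Analysis}
Define the decreasing function
\[
e(n)=\sqrt{\frac{H^3\iota_n}{n}}+\frac{H\iota_n}{\lambda n},\qquad e(0)=\infty .
\]

\begin{theorem}\label{thm_oracle}
Let Assumptions~\ref{as_reward} and \ref{as_net} hold. With probability at least $1-\delta$, Algorithm~\ref{alg_apr} satisfies, for all times $t$ and all agents $i$,
\begin{equation}\label{eq_oracle}
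\|Q_i^t-Q^*\|\le98\,\max_{x\in\X}\ \min_{0\le\ell\le L}\Big\{H\Delta_\ell(x)+e\big(n_\ell^t(x)\big)\Big\}.
\end{equation}
If Assumption~\ref{as_visit} also holds, then almost surely \eqref{eq_oracle} holds for all large $t$, and
\[
\Prob\Big(\lim_{t\to\infty}Q_i^t=Q^*\text{ for all }i\Big)=1 .
\]
\end{theorem}

Since $\Delta_0=0$, the choice $\ell=0$ gives the tabular rate of \cite{azar13} plus the network term, however misleading the metric is. Larger levels improve on this rate wherever $Q^*$ varies slowly, and the bound can be small even when some pairs have never been visited. Adjacent states may have unrelated rewards and transitions, and exploration may depend on the current estimates. The network term in $e(n)$ is dominated by the first term once $n\ge\iota_n/(H\lambda^2)$.

\begin{corollary}\label{cor_sample}
Let Assumptions~\ref{as_reward} and \ref{as_net} hold. Suppose $(x_t)$ is an ergodic Markov chain on $\X$ with stationary law $d$ and $\frac18$-mixing time $t_{\rm mix}$. For $0<\epsilon\le H$, let
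\[
d_\epsilon=\min_x\ \max\big\{d(B_\ell(x)):\Delta_\ell(x)\le\epsilon/(8H)\big\}\ \ge\ d_{\min}:=\min_xd(x).
\]
With probability at least $1-2\delta$, every agent in Algorithm~\ref{alg_apr} has error at most $\epsilon$ after
\begin{equation}\label{eq_sample}
\tilde O\left(\frac1{d_\epsilon}\Big(\frac{H^3}{\epsilon^2}+\frac H{\lambda\epsilon}+t_{\rm mix}\Big)\right)
\end{equation}
transitions. The same holds for the streaming form with $J=\lceil H\log(4H/\epsilon)\rceil$ phases of length \eqref{eq_sample}. The notation $\tilde O$ hides logarithms of $N$, $|\X|$, $H$, $1/\epsilon$, $1/\delta$, $1/\lambda$ and $1/d_{\min}$.
\end{corollary}

Even when $d_\epsilon=d_{\min}$, both forms improve on the leading term obtained in \cite{lim25} for a different algorithm in the same model. The next theorem shows that the further gain from adjacency is the best possible.

Call $\omega:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is nondecreasing, $\omega(0)=0$, and $\omega\circ\rho$ obeys the triangle inequality among states at finite distance. The last condition is automatic if $\omega$ is subadditive or $\rho$ is an ultrametric. This covers H\"older smoothness and hierarchies of partitions. Let $\mathcal M(\omega)$ be the class of MDPs with rewards in $[0,1]$ and $\Delta_\ell(x)\le\omega(\rho_\ell)$ for all $x$ and $\ell$.

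\begin{theorem}\label{thm_lower}
Let $\gamma\ge\frac12$, let $\omega$ be admissible, and suppose two states are at infinite distance. Fix any integers $n(y)\ge0$ for $y\in\X$, put $n_\ell(x)=\sum_{y\in B_\ell(x)}n(y)$, and let
\[
\epsilon=\min\left\{H,\ \max_x\min_\ell\Big(H\omega(\rho_\ell)+\sqrt{H^3/n_\ell(x)}\Big)\right\}.
\]
For every estimator $\widehat Q$ based on $n(y)$ independent samples from each pair $y$, including the rewards of all agents, some MDP in $\mathcal M(\omega)$ satisfies
\[
\Prob\big(\|\widehat Q-Q^*\|\ge\epsilon/80\big)\ge\tfrac14 .
\]
\end{theorem}

The distance condition holds, for example, if there is a terminal state adjacent to no other state. The estimator in Theorem~\ref{thm_lower} may depend on $\omega$. Algorithm~\ref{alg_apr} does not, and its error never exceeds $2H$. By \eqref{eq_oracle}, it attains the lower bound for all admissible $\omega$ and all allocations at once, up to the logarithm and the network term.

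\section{Analytical Examples}
\subsection{Tabular PR with Unequal Values}
Take $\mathcal S=\mathcal A=\{1,2\}$ with adjacent states, uniform transitions and uniformly random actions. Give every agent the reward $\mathbb I(s=a)$. All assumptions of \cite{wang23} hold, and $Q^*(s,a)=H-\mathbb I(s\ne a)$. Both $d$ and $Z$ are constant, so Theorem~\ref{thm_limit}(c) gives $Q_i^t\to H/2$ in every entry, for every $\kappa<1$. The error is $H/2$ although $D=1$, so the factor $H$ in \eqref{eq_bias} is needed. If the reward of $(2,2)$ is lowered to $\frac12$, the limit strictly prefers action $1$ in both states, and the learned policy is suboptimal.

\subsection{Tabular PR with Bursty Exploration}
Assumption~\ref{as_persist} cannot be dropped from Theorem~\ref{thm_limit}(b). Take one agent, two adjacent states, the deterministic actions \emph{stay} and \emph{switch}, and zero rewards. Then $Q^*=0$ is flat. Let $Q^0=1$ and $\alpha_0+\beta_0\le1$, so that all entries remain in $[0,1]$. In round $j=0,1,\dots$, stay $2^j$ times, switch, stay $2^j$ times, and switch again. Assumption~\ref{as_visit} holds.

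Let $u$ be the \emph{stay} value being updated and $v$ the other one. Put $\beta_k'=(1-\kappa)g\beta_k$, where $g>0$ is the weight that $K$ gives to the other state. One update produces a value of at least
\[
u-\alpha_k+\beta_k'(v-u)=(1-\beta_k')u+\beta_k'(v-\alpha_k/\beta_k').
\]
In round $j$ we have $k+1\ge2^j$. Hence a whole burst lowers $\min(u,v)$ by at most $(\alpha_0/\beta_0')2^{-j(\tau_1-\tau_2)}$. For small $\alpha_0$, these losses sum to less than $\frac12$, so both \emph{stay} values exceed $\frac12$ forever. Theorem~\ref{thm_oracle} still applies to this trajectory.

\subsection{Adaptive PR on Binary Observations}
Let $\mathcal S=\{0,1\}^\nu$ with the $\ell_0$ distance, and let $d$ be uniform. Suppose that flipping one coordinate changes $Q^*$ by at most an unknown $\eta>0$. Then $\Delta_\ell\le\eta\ell$, and
\[
d_\epsilon\ge d_{\min}\sum_{0\le j\le\epsilon/(8H\eta)}\binom\nu j .
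\]
The bound \eqref{eq_sample} is therefore divided by the volume of a Hamming ball. In the same environment, \eqref{eq_pr} with $\rho_\sharp\ge1$ and $\kappa<1$ converges to a table that ignores the state.

\appendices
\section{Proof of Main Results}
\subsection{Some Existing Results}
\begin{lemma}[Ville's inequality]\label{lem_ville}
A nonnegative supermartingale $(S_t)$ satisfies $\Prob(\sup_tS_t\ge c)\le\E[S_0]/c$ for every $c>0$.
\end{lemma}

\begin{lemma}[Special case of Theorem 3 in \cite{chung12}]\label{lem_markov}
Consider an ergodic finite Markov chain with stationary law $d$, $\frac18$-mixing time $t_{\rm mix}$ and any initial law. The probability that it visits a set $B$ at most $td(B)/2$ times in $t$ steps is at most $Cd_{\min}^{-1/2}\exp(-td(B)/(288t_{\rm mix}))$, where $C$ is universal.
\end{lemma}

\begin{lemma}[Two-point method, Chapter 2 in \cite{tsybakov09}]\label{lem_lecam}
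Suppose two data distributions have Kullback--Leibler divergence at most $\frac12$, and their parameters are at distance at least $2\eta$. Then every estimator has error at least $\eta$ with probability at least $\frac14$ under one of them.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm_limit}}
\begin{proof}
For (a), choose $x$ with $c=(1-\kappa)(KQ^*-Q^*)(x)\ne0$. Suppose all agents converge to $Q^*$. Since $\alpha_k=o(\beta_k)$, the increment of $Q_1^t(x)$ at the visit with index $k$ is then
\[
\beta_k(c+o(1))+\alpha_k\big(r_1^t-r_1(x)\big).
\]
The second terms are the increments of an $L^2$-bounded martingale, so their sum converges almost surely. As $\sum_k\beta_k=\infty$, the entry $Q_1^t(x)$ diverges. The supposed event therefore has probability zero.

For (b)--(d), we combine the monotonicity of $Q$-learning \cite{tsitsiklis94} with a Poisson-equation correction, a standard device in stochastic approximation \cite{bmp90}. The symbols $O$ and $o$ below hold almost surely as $t\to\infty$.

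\emph{Step 1: The target.}
Apply the martingale strong law to the indicators that successive blocks of length $m_0$ cover $\X$. This gives $\liminf n^t(x)/t\ge p/m_0$ for all $x$. So the event $\mathcal E_t=\{\min_xn^t(x)\ge pt/(2m_0)\}\in\F_t$ holds for all large $t$.

Write $\Pi^t=\Pi_{n^t+1}$. Let $q_t$ be $Q^*$ in case (b), $Q^{[d]}$ in case (c), and $Q^{[n^t+1]}$ in case (d). In each case $q_t$ is flat and $\F_t$-measurable, and
\begin{equation}\label{eq_target}
\|q_t\|\le H,\qquad\|\Pi^t\T q_t-q_t\|\to0,\qquad\|q_{t+1}-q_t\|=o(t^{-\tau_1}).
\end{equation}
This is immediate in (b), and in (c) it follows from $\Pi^t\to\Pi_d$. In (d), each step changes one weight by a factor $1+O(1/t)$. Contraction then gives $\|q_{t+1}-q_t\|\le H\|(\Pi^{t+1}-\Pi^t)\T q_t\|=O(1/t)$, which suffices because $\tau_1<1$. We show that \eqref{eq_target} implies $\|Q_i^t-q_t\|\to0$.

\emph{Step 2: The correction.}
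Stack the tables into a vector $Q^t$ indexed by $(i,x)$, and copy $q_t$ to every agent. Let $M_t=W_t\otimes K_\kappa$ and $M=\bar W\otimes K_\kappa$, so that $M_tq_t=q_t$. On each component, $K_\kappa$ is irreducible, has positive diagonal, and is reversible with respect to $Z$. Its powers therefore converge to the $Z$-weighted component average $K^\infty$. Also $\bar W^k\to U$. Thus $M^k\to M^\infty=U\otimes K^\infty$. Since $(M-M^\infty)^k=M^k-M^\infty\to0$, the matrix $I-M+M^\infty$ is invertible.

Put $\Lambda_t(x)=\alpha_{n^t(x)}/\beta_{n^t(x)}$ and
\[
g_t(i,x)=\Lambda_t(x)(\T_iq_t-q_t)(x),\qquad h_t=(I-M+M^\infty)^{-1}g_t,\qquad G_t=q_t+h_t .
\]
Multiplying $(I-M+M^\infty)h_t=g_t$ by $M^\infty$ gives $M^\infty h_t=M^\infty g_t$. Since $\Lambda_t$ is proportional to $(n^t+1)^{\tau_2-\tau_1}$ and $q_t$ is flat, we obtain
\begin{equation}\label{eq_poisson}
\big(g_t+(M-I)h_t\big)(i,x)=(M^\infty g_t)(i,x)=(K^\infty\Lambda_t)(x)\,(\Pi^t\T q_t-q_t)(x)=o(t^{\tau_2-\tau_1}).
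\end{equation}
Moreover, $\|h_t\|=O(t^{\tau_2-\tau_1})$ and $\|h_{t+1}-h_t\|=O(t^{\tau_2-\tau_1-1})+o(t^{\tau_2-2\tau_1})$. Hence $h_t\to0$ and $\|G_{t+1}-G_t\|=o(t^{-\tau_1})$.

\emph{Step 3: The error recursion.}
Write \eqref{eq_pr} as $Q^{t+1}=F_t(Q^t)$, and let $\alpha,\beta$ be the weights used at time $t$. Then $F_t(G_t)-G_t=\chi_t+O(\alpha\|h_t\|)$, where $\chi_t$ vanishes outside the entries $(i,x_t)$ and
\[
\chi_t(i,x_t)=\alpha\big[r_i^t+\gamma V_{q_t}(s_t')-q_t(x_t)\big]+\beta\big((M_t-I)h_t\big)(i,x_t).
\]
The conditional mean of this entry is $\beta$ times \eqref{eq_poisson}, and is thus $o(t^{-\tau_1})$. Let $\zeta_t=t^{\tau_1}(\chi_t-\E[\chi_t|\F_t])\mathbb I(\mathcal E_t)$. On $\mathcal E_t$, both $\alpha$ and $\beta\|h_t\|$ are at most a deterministic multiple of $t^{-\tau_1}$. Hence $\zeta_t$ is a martingale difference with $\E[\|\zeta_t\|_2^2|\F_t]\le C^2$ for a deterministic $C$.

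A difference of two maxima lies between the smallest and largest differences of their arguments, so it is a convex combination of those differences. With $E_t=Q^t-G_t$, we may therefore write $F_t(Q^t)-F_t(G_t)=A_tE_t$. Row $(i,x_t)$ of $A_t$ is the sum of $1-\alpha-\beta$ times the identity row, $\beta$ times the row of $M_t$, and $\alpha\gamma$ times a probability vector. All other rows are identity rows. Thus $A_t\to I$, the matrix $A_t$ is nonnegative for large $t$, and its updated rows sum to $1-(1-\gamma)\alpha$. We have shown that
\begin{equation}\label{eq_error}
E_{t+1}=A_tE_t+t^{-\tau_1}\big(\zeta_t+o(1)\big).
\end{equation}

\emph{Step 4: Averaging over blocks.}
Fix a multiple $m$ of $m_0$. Let $t=jm$, and let $u$ range over $t,\dots,t+m-1$. Put $\Psi_u=A_{t+m-1}\cdots A_u$ and $\Psi_{t+m}=I$. These products tend to $I$ as $j\to\infty$. For large $j$, they are nonnegative with diagonal entries at least $\frac12$, so
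\[
\one-\Psi_t\one=\sum_u\Psi_{u+1}(\one-A_u\one)\ge\frac12\sum_u(\one-A_u\one).
\]
Every learning rate in the block is at least $\alpha_0(t+m)^{-\tau_1}\ge\frac12\alpha_0t^{-\tau_1}$. Hence $\|\Psi_t\|\le1-t^{-\tau_1}Y_j$, where
\[
Y_j=\frac{(1-\gamma)\alpha_0}4\min_x\#\{u:x_u=x\}.
\]
Iterate \eqref{eq_error} over the block and use $(t/u)^{\tau_1}\Psi_{u+1}\to I$. For large $j$, this gives
\[
\|E_{t+m}\|\le(1-t^{-\tau_1}Y_j)\|E_t\|+t^{-\tau_1}X_j,\qquad
X_j=\Big\|\sum_u\zeta_u\Big\|+\frac1m\sum_u\|\zeta_u\|+1 .
\]
Assumption~\ref{as_persist} yields $\E[Y_j|\F_{jm}]\ge(1-\gamma)\alpha_0pm/(4m_0)$. Orthogonality of martingale differences yields $\E[X_j^2|\F_{jm}]\le(C\sqrt m+C+1)^2$. We now use the following lemma.

\begin{lemma}\label{lem_scalar}
Let $(\mathcal H_j)$ be a filtration, and let $X_j\ge0$ and $Y_j\in[0,\bar y]$ be $\mathcal H_{j+1}$-measurable. Suppose $\E[Y_j|\mathcal H_j]\ge y$ and $\E[X_j^2|\mathcal H_j]\le z^2$, where $\bar y,y,z$ are positive constants. Let $\eta_j>0$ be deterministic with $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$. If almost surely $u_{j+1}\le(1-\eta_jY_j)u_j+\eta_jX_j$ for all large $j$, then $\limsup u_j\le z/y$ almost surely.
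\end{lemma}

It gives $\limsup_j\|E_{jm}\|\le C'/\sqrt m$, with $C'$ independent of $m$. Since $\sum_tt^{-2\tau_1}\E\|\zeta_t\|^2<\infty$, we have $t^{-\tau_1}\zeta_t\to0$. Then \eqref{eq_error} gives $\|E_{t+1}\|\le\|E_t\|+o(1)$, so the same bound holds for $\limsup_t\|E_t\|$. Letting $m\to\infty$ shows that $E_t\to0$. As $h_t\to0$, the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_vanish}}
\begin{proof}
Repeat Steps 2--4 with $q_t=Q^*$, $M_t=W_t\otimes I$ and $M=\bar W\otimes I$. Now $M^\infty=U\otimes I$, and $M^\infty g_t=0$ because $\T Q^*=Q^*$. The adjacency term adds $\beta_k(1-\kappa_k)((W_t\otimes(K-I))G_t)(i,x_t)=o(t^{-\tau_1})$ to the updated entries of $F_t(G_t)-G_t$. In $A_t$, it replaces the row of $M_t$ by another probability vector. Thus \eqref{eq_error} and the stated properties of $A_t$ still hold, and Step 4 applies unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_oracle}}
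\begin{proof}
We need one probabilistic lemma, which concerns only the fixed function $V^*$, and one deterministic lemma.

\begin{lemma}\label{lem_conc}
Fix $x$, $\ell$ and $n\ge144H\iota_n$. Outside an event of probability at most $6e^{-\iota_n}$, if $B_\ell(x)$ is visited at least $n$ times, then the statistics of its first $n$ visits satisfy, for all $i$,
\begin{equation}\label{eq_conc}
\big|\hat r_i+\hE[\gamma V^*]-Q^*(x)\big|\le\theta_n\hV[\gamma V^*]+w_n+\tfrac43\Delta_\ell(x).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_barrier}
Choose a level $\ell(x)$ for every $x$, and put $\Delta_*=\max_x\Delta_{\ell(x)}(x)$. Let $\hT^{(1)},\dots,\hT^{(J)}$ be operators as in Definition~\ref{def_apr}. Suppose that, for each of them, \eqref{eq_conc} holds at all active $(x,\ell)$, and every $B_{\ell(x)}(x)$ has at least $n_*\ge1$ samples. Then every $Q\in[-H,H]^\X$ satisfies
\[
\|\hT^{(J)}\cdots\hT^{(1)}Q-Q^*\|\le2H\gamma^J+2H\Delta_*+96e(n_*).
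\]
\end{lemma}

By \eqref{eq_param}, the failure probabilities in Lemma~\ref{lem_conc} sum over $(x,\ell,n)$ to at most $\pi^2\delta/16<\delta$. Suppose no failure occurs, and fix $t$ and $i$. Let $\ell(x)$ attain the minimum in \eqref{eq_oracle}, and let $\mu_*$ be the maximum of these minima. We may assume $\mu_*<\infty$. With $n_*=\min_xn^t_{\ell(x)}(x)$, both $H\Delta_*$ and $e(n_*)$ are at most $\mu_*$. Apply Lemma~\ref{lem_barrier} to $Q=Q_i^t$ with all operators equal to $\hT_i$, and let $J\to\infty$. This proves \eqref{eq_oracle}.

By the Borel--Cantelli lemma, almost surely only finitely many triples $(x,\ell,n)$ fail. Under Assumption~\ref{as_visit} all counts tend to infinity, so the preceding argument applies for all large $t$. Taking $\ell=0$ gives $\|Q_i^t-Q^*\|\le98e(\min_xn^t(x))\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_sample}}
\begin{proof}
Let $\ell(x)$ attain the maximum in the definition of $d_\epsilon$, so that $2H\Delta_*\le\epsilon/4$. Some $n_*=\tilde O(H^3/\epsilon^2+H/(\lambda\epsilon))$ satisfies $96e(n_*)\le\epsilon/4$. By Lemma~\ref{lem_markov} and a union bound over $x$, a period of length \eqref{eq_sample} gives every $B_{\ell(x)}(x)$ at least $n_*$ samples, except with probability $\delta/J$. Lemmas~\ref{lem_conc} and \ref{lem_barrier} then give the claim for Algorithm~\ref{alg_apr}, as above. For the streaming form, apply the count bound and Lemma~\ref{lem_conc} in each phase. The total failure probability is at most $2\delta$, and the remaining term in Lemma~\ref{lem_barrier} is $2H\gamma^J\le\epsilon/2$.
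\end{proof}

\subsection{Proof of Theorem~\ref{thm_lower}}
\begin{proof}
We spread the perturbation used in \cite{azar13} over an adjacency space. Let $x_0=(s_0,a_0)$ attain the maximum in the definition of $\epsilon$, and let $\mathcal S_0$ be the set of states at finite distance from $s_0$. By hypothesis, there is a state $s_\dagger\notin\mathcal S_0$. For $s\in\mathcal S_0$, put
\[
f(s)=\frac12\Big(\frac\epsilon{2H}-\omega(\rho(s,s_0))\Big)_+,\qquad f_0=f(s_0)=\frac\epsilon{4H}\le\frac14 .
\]
Define two MDPs, indexed by $j=0,1$, with the same deterministic rewards for all agents. A pair outside $\mathcal S_0\times\{a_0\}$ has reward $0$ and leads to $s_\dagger$. A pair $(s,a_0)$ with $s\in\mathcal S_0$ has reward $1$. It leads to $s_0$ with probability $p_j(s)=\gamma-jf(s)/H\in(0,1)$, and otherwise to $s_\dagger$. Then $Q_j^*$ vanishes outside $\mathcal S_0\times\{a_0\}$, and
\[
Q_j^*(s,a_0)=1+\gamma p_j(s)V_j^*(s_0)\quad(s\in\mathcal S_0),\qquad V_j^*(s_0)=\frac1{1-\gamma p_j(s_0)}\le H .
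\]
For $s,s'\in\mathcal S_0$, admissibility gives $|Q_j^*(s,a_0)-Q_j^*(s',a_0)|\le|f(s)-f(s')|\le\omega(\rho(s,s'))$. Both MDPs therefore belong to $\mathcal M(\omega)$. Using $\gamma\ge\frac12$ and $1-\gamma^2\le2/H$, we find
\[
Q_0^*(x_0)-Q_1^*(x_0)=\frac{\gamma f_0/H}{(1-\gamma^2)(1-\gamma^2+\gamma f_0/H)}\ge\frac{Hf_0}9\ge\frac\epsilon{40}.
\]

Let $\ell$ be the largest level with $\omega(\rho_\ell)<\epsilon/(2H)$. The two MDPs differ only on $B_\ell(x_0)$. The choice of $x_0$ implies $\sqrt{H^3/n_\ell(x_0)}\ge\epsilon/2$, that is, $n_\ell(x_0)\le4H^3/\epsilon^2$. The divergence between Bernoulli laws with means $p$ and $\gamma$ is at most $(p-\gamma)^2/(\gamma(1-\gamma))$. Hence the divergence between the two data distributions is at most
\[
n_\ell(x_0)\,\frac{(f_0/H)^2}{\gamma(1-\gamma)}\le\frac{4H^3}{\epsilon^2}\cdot\frac{2f_0^2}H=\frac12 .
\]
Lemma~\ref{lem_lecam} gives the result.
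\end{proof}

\section{Proof of Lemmas}
\subsection{Proof of Lemma~\ref{lem_contract}}
\begin{proof}
Let $\hat p$ be the empirical distribution of the successors. Then
\[
\frac{\partial f_\ell^\pm(x;V)}{\partial V(s)}=\gamma\hat p(s)\Big(1\pm6\theta_n\gamma\big(V(s)-\hE[V]\big)\Big).
\]
These derivatives sum to $\gamma$. Since $\theta_n\le1/(12H)$, they are nonnegative on the convex set of vectors with span at most $2H$. The mean value theorem gives the first claim. For the second, $\clip(u,[l,h])=\max(l,\min(u,h))$ is $1$-Lipschitz in $(u,l,h)$ for the maximum norm, and $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$. By induction from $\ell=L$, replacing $Q$ by $Q'$ changes each $u_\ell$ by at most $\gamma\|Q-Q'\|$. The final clipping preserves this bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_scalar}}
\begin{proof}
The variable $X_j-Y_jz/y$ has nonpositive conditional mean, so it is at most its conditionally centered version $\xi_j$. The series $\sum\eta_j\xi_j$ and $\sum\eta_j(Y_j-\E[Y_j|\mathcal H_j])$ are $L^2$-bounded martingales and converge almost surely. Hence $\varrho_j=\sum_{k\ge j}\eta_k\xi_k\to0$ and $\sum\eta_jY_j=\infty$. For large $j$, the sequence $v_j=u_j-z/y+\varrho_j$ satisfies
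\[
v_{j+1}\le(1-\eta_jY_j)v_j+\eta_jY_j\varrho_j .
\]
Fix $c>0$. Eventually $\varrho_j\le c$ and $\eta_jY_j\le1$, and then $(v_{j+1}-c)_+\le(1-\eta_jY_j)(v_j-c)_+$. Thus $\limsup v_j\le c$ for every $c>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_conc}}
\begin{proof}
Abbreviate $\iota=\iota_n$, $\theta=\theta_n$ and $\Delta=\Delta_\ell(x)$. At the $k$-th visit to $B_\ell(x)$, let $y_k$ be the visited pair, $s'_{(k)}$ its successor, $W_{(k)}$ the communication matrix, and $\tilde r^{(k)}\in\mathbb R^N$ the vector of truncated rewards. Write $\E_k$ for expectation given $\F_t$ at that visit. Every supermartingale below is held constant between visits and after the $n$-th visit. Lemma~\ref{lem_ville} therefore applies under any exploration rule, even if the visits are finite in number.

\emph{Step 1: The average reward.}
Suppose $X_k$ is observed at the $k$-th visit, with $|X_k|\le b_n$ and $\E_kX_k^2\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the products of the factors $\exp((X_k-\E_kX_k)/b_n-b_n^{-2})$ form a supermartingale. Except with probability $e^{-\iota}$,
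\begin{equation}\label{eq_bern}
\sum_{k\le n}(X_k-\E_kX_k)\le n/b_n+b_n\iota=2\sqrt{n\iota}.
\end{equation}
Truncation changes a reward $r$ by $(|r|-b_k)_+\le r^2/(4b_k)$, and $\sum_{k\le n}1/(4b_k)\le\frac12\sqrt{n\iota}$. Applying \eqref{eq_bern} to $X_k=\pm\frac1N\one^T\tilde r^{(k)}$ gives
\begin{equation}\label{eq_avg}
\Big|\sum_{k\le n}\Big(\tfrac1N\one^T\tilde r^{(k)}-\bar r(y_k)\Big)\Big|\le\tfrac52\sqrt{n\iota}.
\end{equation}

\emph{Step 2: Disagreement.}
The vector of registers is $\sum_{k\le n}\Phi_k\tilde r^{(k)}$, where $\Phi_k=W_{(n)}\cdots W_{(k)}$. Its deviation from the network average is $\sum_{k\le n}(\Phi_k-U)\tilde r^{(k)}$. Let $m=\lceil3\iota/\lambda\rceil$. A term with $k>n-m$ has norm at most $2\|\tilde r^{(k)}\|$. Apply \eqref{eq_bern} to $X_k=\|\tilde r^{(k)}\|\,\mathbb I(k>n-m)$, whose conditional mean is at most $\mathbb I(k>n-m)$. These terms then contribute at most $2m+4\sqrt{n\iota}$.

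If $n>m$, there are also older terms. Since $W_{(k)}^2\preceq W_{(k)}$, we have $\E_k\|W_{(k)}v\|_2^2\le e^{-\lambda}\|v\|_2^2$ whenever $\one^Tv=0$. So $e^{\lambda j}\|W_{(n-m+j)}\cdots W_{(n-m+1)}(I-U)\|_F^2$, for $0\le j\le m$, is a supermartingale that starts below $N$. Except with probability $e^{-\iota}$,
\[
\|\Phi_{n-m+1}-U\|_F^2\le Ne^{\iota-\lambda m}\le Ne^{-2\iota}.
\]
For $k\le n-m$, we have $\Phi_k-U=(\Phi_{n-m+1}-U)W_{(n-m)}\cdots W_{(k)}$ and $\|\tilde r^{(k)}\|_2\le\sqrt Nb_n$. The older terms thus contribute at most $nNb_ne^{-\iota}\le1$. Note that $2m+1\le8\iota/\lambda$ and $\sqrt{\iota/n}\le H\theta$. Together with \eqref{eq_avg}, this gives, for all $i$,
\begin{equation}\label{eq_reward}
\Big|\hat r_i-\frac1n\sum_k\bar r(y_k)\Big|\le7H\theta+\frac{8\iota}{\lambda n}.
\end{equation}
The clipping in $\hat r_i$ can only reduce the left side.

\emph{Step 3: Transitions.}
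Let $\xi_k=\gamma V^*(s'_{(k)})+\bar r(y_k)-Q^*(y_k)$. Then $\E_k\xi_k=0$ and $|\xi_k|\le2H$. Put $\eta=\theta/4$, so that $|\eta\xi_k|\le\frac12$. Since $e^{u-u^2}\le1+u$ for $u\ge-\frac12$, the products of the factors $\exp(\pm\eta\xi_k-\eta^2\xi_k^2)$ form two supermartingales. Except with probability $2e^{-\iota}$, the mean $\bar\xi=\frac1n\sum_k\xi_k$ satisfies
\[
|\bar\xi|\le\frac\eta n\sum_k\xi_k^2+\frac\iota{\eta n}.
\]
Let $\sigma^2=\hV[\gamma V^*]$. Every $Q^*(y_k)-\bar r(y_k)$ is within $1+\Delta$ of $Q^*(x)$, so the empirical variance of the $\xi_k$ is at most $2\sigma^2+2(1+\Delta)^2$. Also $\eta\bar\xi^2\le\frac12|\bar\xi|$. Substitute these two bounds and use $\iota/(\theta n)=H\theta$ to obtain
\[
|\bar\xi|\le\theta\sigma^2+\theta(1+\Delta)^2+8H\theta\le\theta\sigma^2+10H\theta+\Delta/3 .
\]
The last step uses $(1+\Delta)^2\le2+4H\Delta$ and $\theta\le1/(12H)$. Finally,
\[
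\hat r_i+\hE[\gamma V^*]-Q^*(x)=\Big(\hat r_i-\frac1n\sum_k\bar r(y_k)\Big)+\bar\xi+\frac1n\sum_k\big(Q^*(y_k)-Q^*(x)\big).
\]
The last term has absolute value at most $\Delta$, so \eqref{eq_conc} follows from \eqref{eq_reward}. At most six events of probability at most $e^{-\iota}$ were excluded.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_barrier}}
\begin{proof}
Put $\theta_*=\theta_{n_*}$ and $w_*=w_{n_*}$. If $\theta_*>1/(48H)$, then $2H\le96H^2\theta_*\le96e(n_*)$ and there is nothing to prove. Otherwise every $(x,\ell(x))$ is active. We enclose the iterates between two quadratic perturbations of $Q^*$. Their curvature takes the place of the total-variance argument of \cite{azar13}. Define
\[
\mu=6\theta_*\le\frac1{8H},\qquad\Gamma=H\Big(\frac{13}4w_*+\frac53\Delta_*+2\mu H\Big),\qquad
\phi_\pm(v)=v\mp\mu v^2,\qquad G^\pm=\phi_\pm(Q^*)\pm\Gamma .
\]
Since $\Gamma\ge\mu H^2$, we have
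\begin{equation}\label{eq_sandwich}
Q^*-\Gamma\le G^-\le Q^*\le G^+\le Q^*+\Gamma .
\end{equation}
On $[-H,H]$, the derivatives of $\phi_\pm$ lie in $[\frac34,\frac54]$. Hence $V^\pm:=V_{G^\pm}=\phi_\pm(V^*)\pm\Gamma$, and its span is at most $\phi_\pm(H)-\phi_\pm(-H)=2H$.

\emph{Step 1: The endpoints at $G^\pm$.}
Fix one of the operators and an active $(x,\ell)$ with $\ell\le\ell(x)$ and count $n$. Write $q=Q^*(x)$, $\bar v=\hE[\gamma V^*]$ and $\sigma^2=\hV[\gamma V^*]$. A variance is half the mean squared difference of two independent copies, so
\begin{equation}\label{eq_var}
\tfrac9{16}\sigma^2\le\hV[\gamma V^\pm]\le\tfrac{25}{16}\sigma^2 .
\end{equation}
Next, $\gamma\hE[(V^*)^2]\ge\bar v^2+\sigma^2\ge q^2+2q(\bar v-q)+\sigma^2$. For either sign, it follows that
\begin{align}
\pm\big(\hat r_i+\hE[\gamma V^\pm]-G^\pm(x)\big)
&=\pm(\hat r_i+\bar v-q)-\mu\big(\gamma\hE[(V^*)^2]-q^2\big)-\Gamma/H\nonumber\\
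&\le(\pm1-2\mu q)(\hat r_i+\bar v-q)+2\mu q\hat r_i-\mu\sigma^2-\Gamma/H\nonumber\\
&\le\tfrac54\theta_n\sigma^2+\tfrac54w_n-\mu\sigma^2-\tfrac{13}4w_* .\label{eq_center}
\end{align}
The last line uses \eqref{eq_conc}, $|2\mu q|\le\frac14$ and $|q\hat r_i|\le H$. It also uses $\Delta_\ell(x)\le\Delta_*$, which holds because the adjacency spaces are nested.

By \eqref{eq_var}, the half-width of $I_\ell(x;V^\pm)$ lies between $\frac{27}{16}\theta_n\sigma^2+2w_n$ and $\frac{75}{16}\theta_n\sigma^2+2w_n$. The first quantity is at least the right side of \eqref{eq_center}. Therefore
\begin{equation}\label{eq_fine}
f_\ell^-(x;V^+)\le G^+(x),\qquad f_\ell^+(x;V^-)\ge G^-(x)\qquad\text{for all active }\ell\le\ell(x).
\end{equation}
At $\ell=\ell(x)$, we also have $\theta_n\le\theta_*$ and $w_n\le w_*$. Since $\frac54+\frac{75}{16}<6$, the second quantity plus the right side of \eqref{eq_center} is nonpositive. Therefore
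\begin{equation}\label{eq_chosen}
f_{\ell(x)}^+(x;V^+)\le G^+(x),\qquad f_{\ell(x)}^-(x;V^-)\ge G^-(x).
\end{equation}

\emph{Step 2: Propagation.}
Let $Q\in[-H,H]^\X$ and $c\ge0$ satisfy $G^--c\le Q\le G^++c$. Then $V^--c\le V_Q\le V^++c$. Fix $x$, and put $\mathcal I=[G^-(x)-\gamma c,\,G^+(x)+\gamma c]$.

Lemma~\ref{lem_contract} and \eqref{eq_chosen} show that $I_{\ell(x)}(x;V_Q)\subseteq\mathcal I$. Thus $u_{\ell(x)}\in\mathcal I$, whatever the coarser levels have produced. Lemma~\ref{lem_contract} and \eqref{eq_fine} show that every finer interval $I_\ell(x;V_Q)$ meets $\mathcal I$. So does $[-H,H]$, because both contain $Q^*(x)$. Clipping a point of $\mathcal I$ to an interval that meets $\mathcal I$ leaves it in $\mathcal I$. Hence
\[
G^--\gamma c\le\hT Q\le G^++\gamma c .
\]
By \eqref{eq_sandwich}, we may start with $c=2H$, and after $J$ steps the error is at most $2H\gamma^J+\Gamma$. Finally,
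\[
\Gamma=\frac{269}4H^2\theta_*+\frac{26H\iota_{n_*}}{\lambda n_*}+\frac53H\Delta_*\le96e(n_*)+2H\Delta_* .\qedhere
\]
\end{proof}

\section*{Conclusions}
With a fixed adjacency weight and persistent exploration, tabular PR learns an aggregated value function, which equals $Q^*$ only when adjacent states have equal optimal values. Adaptive PR converges to $Q^*$ for every adjacency structure. It also obtains the optimal statistical gain from adjacency, up to logarithms, without knowing which states are similar. The method takes bounds on the reward scale and the network connectivity as inputs, and our lower bound concerns prescribed sample allocations. We have not shown that the network term is tight, or that the extra factor $H$ of the streaming form is necessary. Deep PR is outside the scope of this analysis.

\end{document}
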